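# Quantization of the extreme value index under discrete innovations, and application to subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which extreme value indices a linear process with finitely valued innovations can have. The answer is $0$ and $-1,-1/2,-1/3,\dots$, and nothing else. We determine all innovation laws and coefficient sequences that give a negative index. For innovations uniform on $r$ digits, the index is $-1/k$ exactly when the ordered coefficients satisfy $c^*_{j+k}/c^*_j\to1/r$. It follows that the maximum of the LARCH model with Rademacher inputs and parameter $a$ has a limit law only for $a=2^{-1/k}$. For every other $a$, subsampling with blocks of length $b$ recovers the shape of the law of the maximum if and only if $n/b$ is asymptotically a power of $2$.

## 1 Introduction

Bertail *et al.* (2004) [2] showed that subsampling approximates the law of the maximum of a strongly mixing sequence whose tail is unknown. Doukhan, Prohl and Robert (2010) [10] carried this over to weakly dependent sequences. Their motivation was the non-mixing autoregression of Chernick (1981) [4],
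$$X_t=(X_{t-1}+\varepsilon_t)/r,\qquad \varepsilon_t\ \text{iid uniform on }\{0,\dots,r-1\},\tag{1}$$
which has extreme value index $-1$. Their second test case is the LARCH model
$$X_t=\xi_t(1+aX_{t-1}),\qquad \xi_t\ \text{iid},\quad \mathbb P(\xi_t=\pm1)=\tfrac12,\quad 0<a<1.\tag{2}$$
Their simulations suggest that no extreme value law fits (2) at $a=0.4$, and they leave its extremes open.

In both examples it is the discreteness of the noise that destroys mixing. The results on maxima in [10] assume that the stationary distribution lies in a domain of attraction. So it is natural to ask when discrete noise is compatible with this assumption, and with which indices. Without discreteness every negative index occurs, as one sees by reflecting the gamma autoregression of Gaver and Lewis (1980) [11]. We show that with finitely valued noise the index is quantized, for arbitrary summable coefficients, and we classify all the cases with a negative index.

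The closest results concern AR(1) processes with two-valued innovations. Sterk (2024) [16] and Kern and Sterk (2026) [12] write the tail as a power times a log-periodic factor, and obtain max-semistable limits and the extremal index. For an autoregressive coefficient $a\le1/2$, it is shown in [16] that only the uniform case has a regularly varying tail. For $a>1/2$, the paper [12] leaves undecided when the periodic factor is constant. It finds a constant factor for fair innovations and $a=2^{-1/2}$, and numerically for $a=2^{-1/k}$, $k=3,4,5$. At these values the law is a convolution of $k$ uniform laws, as in Wintner (1935) [17]. We prove that there are no cases besides fair innovations with $a=2^{-1/k}$.

Our proof shows that a regularly varying tail forces certain rescaled limits of the stationary distribution to have piecewise polynomial densities. For an AR(1) process these are refinable splines. They were classified by Lawton, Lee and Shen (1995) [13] and by Dai, Feng and Wang (2006, 2007) [5], and roots of unity already appear there. Those papers start from a spline and an exact scaling relation, whereas we assume neither.

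Section 2 describes the models. Section 3 states the quantization and classification theorems. Section 4 turns to the sample maximum and its subsampling estimators. All proofs are in Section 5.

## 2 Discrete innovations

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be iid, non-constant and finitely valued. We consider
$$X_t=\sum_{j\in\mathbb Z}c_j\varepsilon_{t-j},\qquad \sum_j|c_j|<\infty,\tag{3}$$
with infinitely many nonzero real coefficients. Let $c_1^*\ge c_2^*\ge\cdots$ be the nonzero $|c_j|$ in decreasing order. Let $F$ be the distribution function of $X_0$, let $\bar F=1-F$, and let $x_F<\infty$ be its upper end point. We write $F\in\mathcal D(\gamma)$ when $F$ is in the domain of attraction of the extreme value law with index $\gamma$.

Let $Z_t\ge0$ be the largest possible value of the innovations minus $\varepsilon_t$, and put
$$p=\mathbb P(Z_0=0),\qquad L(s)=\mathbb Ee^{-sZ_0}.$$
We write $D$ for the largest value of $Z_0$ and $d$ for the smallest gap between two of its values.

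**Definition 1.** A *cyclotomic product* is a finite product $U(s)=\prod_i(1-\omega_ie^{-\beta_is})$ in which $\beta_i>0$ and the $\omega_i$ are roots of unity. The innovations are *cyclotomic* if $L/p$ is such a product.

For integer-valued innovations, this means that all roots of the generating polynomial of $Z_0$ are roots of unity.

Let $\chi$ range over the primitive Dirichlet characters, including the trivial character $\mathbf 1$ of modulus one. We set $\chi(x)=0$ when $x$ is not an integer, and
$$g_\chi(x)=x\sum_{n\ge1}\chi(n)e^{-nx},\qquad x>0.$$
By Lemma 4 below, every cyclotomic product has a unique finite expansion
$$\frac{sU'(s)}{U(s)}=\sum_\chi\sum_{\beta>0}e_\chi(\beta)\,g_\chi(\beta s).\tag{4}$$
For $U=L/p$ we call the $e_\chi(\beta)$ the *weights* of the innovations.

**Example 1.**

- If $L(s)=p\prod_\beta(1-e^{-\beta s})^{e(\beta)}$ with integers $e(\beta)$, then only $\chi=\mathbf 1$ occurs, and $e_{\mathbf 1}=e$. For the digits in (1), the nonzero weights are $e_{\mathbf 1}(r)=1$ and $e_{\mathbf 1}(1)=-1$. Up to an affine map, Rademacher innovations are the case $r=2$.
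- Let $Q(z)=1+\frac{1+\sqrt5}2z+z^2$. Then $\frac1{16}(1+z+z^2+z^3)^2Q(z^4)/Q(z)$ is the generating polynomial of a cyclotomic law on $\{0,\dots,12\}$. Its weights involve the quadratic character modulo $5$.
- The solution of (2) is $X_t=\sum_{j\ge0}a^j\xi_t\cdots\xi_{t-j}$. For fixed $t$ these products of signs are iid. So (2) has the same stationary distribution as (3) with Rademacher innovations and $c_j=a^j$, $j\ge0$.

## 3 The index of the stationary distribution

**Theorem 1 (Quantization).** *Consider the process (3), and suppose that $F\in\mathcal D(\gamma)$. Then*
$$\gamma\in\{0\}\cup\{-1/k:\ k=1,2,\dots\}.$$
*If $\gamma\neq0$, the innovations are cyclotomic, and in particular symmetric about their mean. If $\limsup_j(c_j^*)^{1/j}<1$, as for ARMA processes, then $\gamma\ne0$. Each of the listed values occurs with Rademacher innovations.*

The next result identifies all processes with a negative index.

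**Theorem 2 (Classification).** *For the process (3), $F\in\mathcal D(\gamma)$ for some $\gamma<0$ if and only if the following three conditions hold.*

*(i) $\sup_{y>0}\#\{j:\ y\le c_j^*\le2y\}<\infty$.*

*(ii) The innovations are cyclotomic.*

*(iii) For every $\chi$ and every continuous $f$ with compact support in $(0,\infty)$,*
$$\lim_{s\to\infty}\sum_{j\ge1}\sum_\beta e_\chi(\beta)f(s\beta c_j^*)=0.$$

Condition (iii) says that copies of the weights, dilated by the successive coefficients, cancel asymptotically. For Chernick's innovations it takes a simple form.

**Corollary 1 (Uniform digits).** *Let the innovations be uniform on $\{0,\dots,r-1\}$ and let $k\ge1$. Then*
$$F\in\mathcal D(-1/k)\iff\lim_{j\to\infty}c^*_{j+k}/c^*_j=1/r.$$

**Corollary 2 (Two-valued innovations).** *Let $X_t=aX_{t-1}+\varepsilon_t$ be stationary, with $0<|a|<1$ and two-valued innovations. Then $F$ is in a domain of attraction if and only if the two values are equally likely and $|a|=2^{-1/k}$ for an integer $k\ge1$. In that case $\gamma=-1/k$.*

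**Remark 1.**

- *Autoregressions.* For $c_j=a^j$, $j\ge0$, condition (i) is automatic. Condition (iii) reads $\sum_{j\in\mathbb Z}e_\chi(\beta|a|^j)=0$ for all $\chi$ and $\beta$. The second law of Example 1 satisfies it with $a=1/4$, so nontrivial characters do occur in the classification.
- *Identical distribution matters.* Take $X_0=-\sum_{j\ge1}j^{-2}B_j$, with independent Bernoulli variables $B_j$ of mean $\min(1/2,2\alpha/j)$. The function $I$ of (6) then tends to $\int_0^\infty2\alpha u^{-3}e^{-1/u^2}du=\alpha$. So every negative index $-1/\alpha$ is obtained.
- *The Gumbel case.* We do not characterize the sequences with slower than exponential decay for which $\gamma=0$. For Gumbel limits with innovations whose tail is regularly varying at a finite end point, see Davis and Resnick (1991) [7].

## 4 Subsampling the sample maximum

### 4.1 Existence of a limit law

Put $M_n=\max(X_1,\dots,X_n)$ and $\mathbb H_n(x)=\mathbb P(M_n\le x)$. To pass from $F$ to $\mathbb H_n$ we restrict the class of models.

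**(A)** Either $X$ is the LARCH model (2), with $p=1/2$ and $c_j=a^j$, or $X$ is given by (3) with the following properties: $c_j=0$ for $j<0$, the sequence $(c_j)_{j\ge0}$ is positive and eventually non-increasing, and $\limsup_jc_{j+l}/c_j<1$ for some $l$.

**Theorem 3 (Limit laws).** *Under (A),*
$$\sup_x\big|\mathbb H_n(x)-\exp\big(-(1-p)n\bar F(x)\big)\big|\to0.$$
*Hence $M_n$ has a non-degenerate limit law under affine normalization if and only if conditions (i)–(iii) hold. For the LARCH model this happens if and only if $a=2^{-1/k}$ for an integer $k\geq1$. The index is then $-1/k$ and the extremal index is $1/2$.*

For AR(1) processes with two-valued innovations, the approximation in Theorem 3 is the merge theorem of [12].

### 4.2 Admissible block lengths

Let $b=b_n\to\infty$ with $b/n\to0$. Let $M_{b,1},\dots,M_{b,N}$ be the maxima over the overlapping, or over the non-overlapping, blocks of length $b$ in $X_1,\dots,X_n$. The rough and smooth subsamplers of [10] are
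$$\widehat{\mathbb H}_{b,n}(x)=\frac1N\sum_{i=1}^N\mathbb 1(M_{b,i}\le x),\qquad\widetilde{\mathbb H}_{b,n}(x)=\frac1N\sum_{i=1}^N\varphi\Big(\frac{M_{b,i}-x}{\epsilon_n}\Big),$$
where $\varphi(x)=\min(1,(1-x)_+)$.

In [2] and [10], location and scale are removed by means of quantiles, so the target is the shape of $\mathbb H_n$. We compare shapes with the pseudo-metric
$$\Delta(\mathbb H,\mathbb H')=\inf_{A>0,\,B\in\mathbb R}\ \sup_x|\mathbb H(Ax+B)-\mathbb H'(x)|.$$
A lower bound on $\Delta$ applies to every normalization, even a random one.

**Theorem 4 (Consistency).** *Let $X$ be the LARCH model (2), with $r=2$, or a process satisfying (A) with innovations uniform on $\{0,\dots,r-1\}$ and $c_{j+1}/c_j\to a\in(0,1)$. Put $\alpha=\log r/\log(1/a)$.*

- *If $\alpha$ is an integer, then $\Delta(\widehat{\mathbb H}_{b,n},\mathbb H_n)\to0$ in probability.*
- *If $\alpha$ is not an integer, then $M_n$ has no limit law, and $\Delta(\widehat{\mathbb H}_{b,n},\mathbb H_n)\to0$ in probability if and only if*
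$$\operatorname{dist}\big(\log_r(n/b),\mathbb Z\big)\to0.\tag{5}$$

*The same statements hold for $\widetilde{\mathbb H}_{b,n}$ if $\epsilon_n=o(c_{\lfloor\log_rb\rfloor})$.*

**Remark 2.**

- Condition (5) does not involve $a$. For the LARCH model, the choice $b=\lfloor n2^{-i_n}\rfloor$, with integers $i_n\to\infty$ and $b\to\infty$, is valid for every $a\in(0,1)$. The simulations in [10] use $a=0.4$, for which there is no limit law, and $\log_2(n/b)\approx5.32$.
- A related dependence on the resample size was studied for St. Petersburg sums by del Barrio, Janssen and Pauly (2013) [9].

## 5 Proofs

### 5.1 Rescaling the coefficients

Put $Y=x_F-X_0$, $V(y)=\mathbb P(Y\le y)$ and $\Phi(s)=\mathbb Ee^{-sY}$. Then $Y$ is a sum of independent terms, distributed as $|c_j|Z_0$ if $c_j>0$ and as $|c_j|(D-Z_0)$ if $c_j<0$.

Let $L_+=L$ and $L_-$ be the Laplace transforms of $Z_0$ and $D-Z_0$, and let $p_\pm>0$ be the masses of these variables at $0$. Define
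$$h_\pm(x)=-\frac{xL_\pm'(x)}{L_\pm(x)},\qquad I(s)=-\frac{s\Phi'(s)}{\Phi(s)}=\sum_{c_j\ne0}h_{\operatorname{sign}c_j}(s|c_j|).\tag{6}$$
Clearly
$$0<h_\pm(x)\le Cxe^{-dx},\qquad x>0.\tag{7}$$

**Lemma 1.** *For $\alpha>0$, $F\in\mathcal D(-1/\alpha)$ if and only if $I(s)\to\alpha$ as $s\to\infty$. In that case (i) holds.*

*Proof.* By Gnedenko's criterion [14, Chapter 1], $F\in\mathcal D(-1/\alpha)$ if and only if $V$ is regularly varying at $0$ with index $\alpha$. By Karamata's Tauberian theorem [3, §1.7], this holds if and only if $\Phi$ is regularly varying at infinity with index $-\alpha$. Since $-\Phi'$ is monotone, the monotone density theorem shows that this implies $I\to\alpha$. The converse follows by integrating $I(s)/s$.

Finally, $h_\pm$ is bounded below on $[1,2]$. So the cardinality in (i) is at most a constant times $I(1/y)$. ∎

Assume (i). Every sequence $s_n\to\infty$ has a subsequence along which the two point measures $\sum_{c_j>0}\delta_{s_n|c_j|}$ and $\sum_{c_j<0}\delta_{s_n|c_j|}$ converge vaguely on $(0,\infty)$. The limit is a multiset $\mathcal C\subset(0,\infty)$ whose points are marked by signs. It has a bounded number of points in each interval $[x,2x]$. We call it a *limit configuration*.

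For $c\in\mathcal C$ we write $L_c,p_c,h_c$ for the objects that correspond to its mark. By (i) and (7), along the subsequence,
$$I(s_ns)\to I_{\mathcal C}(s):=\sum_{c\in\mathcal C}h_c(cs),\qquad s>0.\tag{8}$$

### 5.2 Splines and roots of unity

Let $\mathcal E$ be the set of finite sums $1+\sum_iw_ie^{-\lambda_is}$ with $w_i\in\mathbb C$ and $\lambda_i>0$. For a limit configuration and $T>0$, put
$$\Phi_T(s)=\prod_{c\in\mathcal C,\ c\le T}L_c(cs),\qquad\Psi_T(s)=\prod_{c\in\mathcal C,\ c>T}\frac{L_c(cs)}{p_c}.$$
Since $\sum_{c\le T}c<\infty$, the first product converges locally uniformly on $\mathbb C$. It is the Laplace transform of a compactly supported probability measure $\mu_T$. The second product converges for $s>0$.

**Lemma 2.** *Suppose that $I_{\mathcal C}\equiv\alpha>0$. Then $\alpha$ is an integer. Moreover $P_T:=1/\Psi_T$ belongs to $\mathcal E$, and $P_T(s)=C_Ts^\alpha\Phi_T(s)$ for a constant $C_T>0$.*

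*Proof.* The logarithmic derivative of $\Phi_T\Psi_T$ is $-\alpha/s$. This gives $1/\Psi_T=C_Ts^\alpha\Phi_T$ for $s>0$.

Consider the numbers $cz$, where $c>T$ and $z$ is a positive value of $Z_0$ or $D-Z_0$. Together with $0$, they generate an additive semigroup $\Sigma$ that has finitely many points in each bounded interval. The function $\Psi_T-1$ is a Dirichlet series with nonnegative coefficients and exponents in $\Sigma\setminus\{0\}$, and it tends to $0$ at infinity. For large $s$, the geometric series therefore gives an absolutely convergent expansion
$$\frac1{\Psi_T(s)}=\sum_{\lambda\in\Sigma}w_\lambda e^{-\lambda s},\qquad w_0=1.$$
By uniqueness of Laplace transforms, $\mu_T$ has a density proportional to
$$\sum_{\lambda\in\Sigma,\ \lambda<y}w_\lambda(y-\lambda)^{\alpha-1}.\tag{9}$$

Let $\lambda_0\in\Sigma$ lie strictly to the right of the support of $\mu_T$, and let $\lambda_-$ be its predecessor in $\Sigma$. The function $\sum_{\lambda<\lambda_0}w_\lambda(y-\lambda)^{\alpha-1}$ is real analytic on $(\lambda_-,\infty)$. It vanishes just to the left of $\lambda_0$, so it vanishes on that whole half-line. Just to the right of $\lambda_0$, the sum (9) thus reduces to $w_{\lambda_0}(y-\lambda_0)^{\alpha-1}$. It must vanish there too, so $w_{\lambda_0}=0$.

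Hence only finitely many $w_\lambda$ are nonzero, and $P_T\in\mathcal E$. Now $s^\alpha=P_T(s)/(C_T\Phi_T(s))$ for $s>0$, and the right-hand side is analytic at $0$. So $\alpha$ is an integer. ∎

An element of $\mathcal E\setminus\{1\}$ is *simple* if its exponents are commensurable. It is then a polynomial in some $e^{-\lambda s}$, and hence a product of binomials $1-\omega e^{-\lambda s}$. An element is *irreducible* if it differs from $1$ and is not a product of two elements of $\mathcal E\setminus\{1\}$. We use the following theorem of Ritt (1927) [15].

> Every element of $\mathcal E\setminus\{1\}$ is, uniquely up to order, a finite product of irreducible elements and of simple elements, where exponents of different simple factors are incommensurable.

In particular, suppose that $U$ divides $P$ in $\mathcal E$. Then the irreducible factors of $U$ occur in $P$, with their multiplicities. Each simple factor of $U$ divides the simple factor of $P$ in the same commensurability class.

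**Lemma 3.** *Cyclotomic innovations satisfy $L_+=L_-$. If $I_{\mathcal C}\equiv\alpha>0$ for some limit configuration, then the innovations are cyclotomic and $P:=P_1$ is a cyclotomic product.*

*Proof.* Suppose that $L_+=p\prod_i(1-\omega_ie^{-\beta_is})$ with $|\omega_i|=1$. Then $D=\sum_i\beta_i$, and for real $s$,
$$L_-(s)=e^{-Ds}L_+(-s)=\prod_i(-\omega_i)\cdot\overline{L_+(s)}=\prod_i(-\omega_i)\cdot L_+(s).$$
Taking $s=0$ shows that $L_-=L_+$. The same argument applies with the signs exchanged.

Now let $I_{\mathcal C}\equiv\alpha>0$. The set $\mathcal C\cap(0,1]$ is infinite, since otherwise (7) would give $I_{\mathcal C}(s)\to0$ as $s\to\infty$. For $T<1$ we have, by Lemma 2, the following identity in $\mathcal E$:
$$P(s)=P_T(s)\prod_{T<c\le1}\frac{L_c(cs)}{p_c}.\tag{10}$$
Choose a sign carried by infinitely many points $c\le1$, and let $U$ be the corresponding function $L_\pm/p_\pm$. If $U$ had an irreducible factor, then (10) with $T\to0$ would give $P$ arbitrarily many irreducible factors. So $U$ is a product of binomials.

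Let $1-\omega e^{-\beta s}$ be one of them, and fix a value of $\log\omega$. For infinitely many distinct $c$, the binomial $1-\omega e^{-\beta cs}$ divides the same simple factor $R(e^{-\lambda s})$ of $P$. Here $R$ is a polynomial and $\rho_c=\lambda/(\beta c)$ is rational. Evaluating at $s=\log\omega/(\beta c)$ shows that $e^{-\rho_c\log\omega}$ is a root of $R$. Two distinct values $c,c'$ must give the same root, so $(\rho_c-\rho_{c'})\log\omega\in2\pi i\mathbb Z$. Thus $\omega$ is a root of unity. By the first paragraph, the innovations are cyclotomic.

It remains to treat $P$. Let $S$ be the product of its simple factors. Every finite product in (10) divides $S$, and $P=C_1s^\alpha\Phi_1$. So $S$ and $P$ vanish to the same order at every $s\ne0$. A non-constant element of $\mathcal E$ has infinitely many zeros, by Hadamard's factorization theorem. Hence $P=S$.

Let $1-\omega e^{-\lambda s}$ be a factor of $P$. Each of its zeros other than $0$ is a zero of some $1-\omega_ie^{-\beta_ics}$ with $c\le1$. It therefore lies in $2\pi i\mathbb Q/(\beta_ic)$. There are only finitely many such sets, because the $\beta_ic$ lie in the commensurability classes of the simple factors of $P$. So two distinct zeros $s_0,s_1$ lie in the same set. Their difference is a nonzero element of $2\pi i\mathbb Z/\lambda$, so that set is $2\pi i\mathbb Q/\lambda$. Thus $\omega=e^{\lambda s_0}$ is a root of unity. ∎

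### 5.3 Proof of Theorem 2

The facts on Dirichlet characters used here are in [6].

**Lemma 4.** *(a) Let $S\subset(0,\infty)$ be bounded away from $0$, with $\#(S\cap(0,M])=O(\log M)$ as $M\to\infty$. Let $u_\chi:S\to\mathbb C$ be given for finitely many primitive characters $\chi$. If*
$$\sum_\chi\sum_{x\in S}u_\chi(x)\chi(\lambda/x)=0\quad\text{for all }\lambda>0,$$
*then every $u_\chi$ vanishes.*

*(b) Every cyclotomic product has a unique finite expansion (4).*

*Proof.* (a) Otherwise, let $x_0$ be the least point at which some $u_\chi$ is nonzero. Take $\lambda=\ell x_0$ with $\ell$ prime. A point $x>x_0$ can contribute only if $x/x_0=\ell/n$ for an integer $1\le n<\ell$. In that case $x\le\ell x_0$, and $x$ determines $\ell$, since the fraction is in lowest terms. So, apart from $O(\log M)$ of the primes $\ell\le M$,
$$\sum_\chi u_\chi(x_0)\chi(\ell)=0.$$
The reciprocals of the exceptional primes have a finite sum.

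Let $q$ be a common multiple of the moduli. By Dirichlet's theorem, the reciprocals of the primes in each invertible class modulo $q$ have an infinite sum. So the displayed identity holds on every invertible class. Distinct primitive characters induce distinct, hence linearly independent, characters modulo $q$. Therefore all $u_\chi(x_0)$ vanish, a contradiction.

(b) A factor $1-\omega e^{-\beta s}$ contributes $\beta s\sum_{n\ge1}\omega^ne^{-n\beta s}$ to the left side of (4). The function $n\mapsto\omega^n$ has some period $q$. Splitting according to $m=\gcd(n,q)$ writes it as a linear combination of functions $\psi(n/m)$, with $\psi$ a character modulo $q/m$. If $\psi$ is induced by the primitive character $\chi$, then
$$\psi(n)=\sum_{l\mid q/m}\mu(l)\chi(l)\chi(n/l),$$
where $\mu$ is the Möbius function. Since $x\sum_n\chi(n/m)e^{-nx}=g_\chi(mx)/m$, the expansion exists. Uniqueness follows from (a), by comparing coefficients of $e^{-\lambda s}$. ∎

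Suppose that (i) and (ii) hold. Then $h_+=h_-=:h$ by Lemma 3, and
$$h(x)=-\sum_{\chi,\beta}e_\chi(\beta)g_\chi(\beta x).$$
For a limit configuration define
$$m_\chi(x)=\sum_{c\in\mathcal C}e_\chi(x/c).$$
Along a subsequence that defines $\mathcal C$, the sum in (iii) tends to $\sum_xm_\chi(x)f(x)$. Hence (iii) is equivalent to
$$m_\chi\equiv0\quad\text{for every $\chi$ and every limit configuration.}\tag{11}$$

If $\chi$ has modulus $q_\chi$, then
$$g_\chi(z)=\frac{z\sum_{n=1}^{q_\chi}\chi(n)e^{-nz}}{1-e^{-q_\chi z}}.\tag{12}$$
This function is meromorphic on $\mathbb C$ and analytic at $0$.

*Necessity.* Let $F\in\mathcal D(-1/\alpha)$. By Lemma 1 and (8), condition (i) holds and $I_{\mathcal C}\equiv\alpha$ for every limit configuration. Lemma 3 gives (ii). We prove (11) in two steps.

First, let $m_\chi^+$ be the part of $m_\chi$ that comes from the points $c>1$. Let $e^P_\chi$ be the coefficients in (4) for the cyclotomic product $P$. The logarithmic derivative of $P\Psi_1=1$ gives
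$$\sum_\chi\sum_x\big(m_\chi^+(x)+e^P_\chi(x)\big)g_\chi(xs)=0,\qquad s>0.$$
After division by $s$, this is an absolutely convergent Dirichlet series. Its coefficient of $e^{-\lambda s}$ is $\sum_{\chi,x}x\,(m^+_\chi+e_\chi^P)(x)\,\chi(\lambda/x)$. Lemma 4(a) gives $m_\chi^+=-e^P_\chi$. In particular $m^+_\chi$ has finite support, and the support of $m_\chi$ is bounded above.

Second, the logarithmic derivative of $P=C_1s^\alpha\Phi_1$ now gives
$$\alpha+\sum_{c\le1}\Big(\sum_{\chi,\beta}e_\chi(\beta)g_\chi(\beta cs)\Big)+\sum_{\chi,x}m_\chi^+(x)g_\chi(xs)=0.\tag{13}$$
On any disc, the bracket is analytic and $O(c)$ for all small $c$. So (13) is an identity between meromorphic functions on $\mathbb C$.

For a primitive character and any integer $l$,
$$\frac1{q_\chi}\sum_{n=1}^{q_\chi}\chi(n)e^{-2\pi inl/q_\chi}=\sigma_\chi\bar\chi(l),$$
where $\sigma_\chi\neq0$ is a normalized Gauss sum. By (12), for $\lambda>0$ the residue of $g_\chi(xs)/s$ at $s=2\pi i\lambda$ is $\sigma_\chi\bar\chi(\lambda q_\chi x)$. Dividing (13) by $s$ and taking residues, we obtain
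$$\sum_\chi\sum_x\sigma_\chi m_\chi(x)\,\bar\chi(\lambda q_\chi x)=0,\qquad\lambda>0.$$
By the first step, the points $1/(q_\chi x)$ with $m_\chi(x)\ne0$ are bounded away from $0$. They have a logarithmic counting function. Lemma 4(a), applied to these points and the characters $\bar\chi$, gives (11).

*Sufficiency.* Assume (i)–(iii), and let $\mathcal C$ be a limit configuration. The functions $\dot g_\chi(x)=xg_\chi'(x)$ are $O(xe^{-x/2})$. So we may differentiate $I_{\mathcal C}$ term by term and regroup:
$$sI_{\mathcal C}'(s)=-\sum_\chi\sum_xm_\chi(x)\dot g_\chi(xs)=0.$$
Thus $I_{\mathcal C}$ is a nonnegative constant, and by Lemma 2 this constant is an integer.

By (8), all limit points of $I(s)$ as $s\to\infty$ are integers. Since $I$ is bounded and continuous, these limit points form an interval. So $I(s)$ converges to an integer $k$. We have $k\geq1$ because $I(1/c_j^*)\ge h(1)>0$. Lemma 1 concludes the proof. ∎

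### 5.4 Proofs of Theorem 1 and the corollaries

*Corollary 1.* Here $h(x)=g(x)-g(rx)$ with $g(x)=x/(e^x-1)$. By telescoping, each orbit $\{cr^i:i\in\mathbb Z\}$ contributes exactly $1$ to $I_{\mathcal C}$.

Let $F\in\mathcal D(-1/k)$. Relation (11) says that every limit configuration is invariant under multiplication by $r$, with multiplicities. Since $I_{\mathcal C}\equiv k$, it consists of $k$ orbits. Take any $j_n\to\infty$ and put $s_n=1/c^*_{j_n}$. Along a subsequence, $s_nc^*_{j_n+i}\to\tilde c_i\in[0,\infty]$ for every $i\in\mathbb Z$, and the $\tilde c_i$ in $(0,\infty)$ enumerate a limit configuration in non-increasing order. That configuration accumulates at both $0$ and $\infty$, so every $\tilde c_i$ is finite and positive. As it consists of $k$ orbits, $\tilde c_k=\tilde c_0/r=1/r$. Hence $c^*_{j+k}/c^*_j\to1/r$.

Conversely, this limit implies (i), and it implies that every limit configuration consists of $k$ orbits. So $I(s)\to k$ by (8), and Lemma 1 applies. ∎

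*Theorem 1.* Since $x_F<\infty$, we have $\gamma\le0$. The assertions for $\gamma<0$ follow from Lemmas 1–3 and (8).

Suppose that $c_j^*\le C\rho^j$ with $\rho<1$. The $m$ terms of $Y$ with the largest coefficients all vanish with probability at least $\min(p_+,p_-)^m$, and then $Y\le C'\rho^m$. So $\bar F(x_F-y)\ge y^A$ for some $A$ and all small $y$. This excludes $\gamma=0$, because in that case $\bar F(x_F-y)$ decays faster than every power of $y$ [14, Chapter 1].

With Rademacher innovations, the coefficients $2^{-j/k}$, $j\ge0$, give $\gamma=-1/k$ by Corollary 1. To obtain $\gamma=0$, use the coefficients $2^{-i-j}$, $i,j\ge1$. Then $Y=\sum_{i\ge1}2^{-i}U_i$ with $U_i$ iid uniform on $[0,2]$, a series of the kind considered in [7].

This law is log-concave, so $VV''\le V'^2$. For $k\ge3$ and $y\le2^{1-k}$,
$$V(y)=C_k\,\mathbb E(y-R_k)_+^k,\qquad R_k=\sum_{i>k}2^{-i}U_i.$$
The Cauchy–Schwarz inequality gives $VV''\ge(1-1/k)V'^2$ for such $y$. Hence $VV''/V'^2\to1$ as $y\to0$. This is von Mises' sufficient condition for $F\in\mathcal D(0)$ [14, Chapter 1]. ∎

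*Corollary 2.* Theorem 1 excludes $\gamma=0$ and forces symmetric innovations. Corollary 1 with $r=2$ does the rest. ∎

### 5.5 Proof of Theorem 3

Put $Y_t=x_F-X_t$. In the linear case, $Y_t=\sum_{j\ge0}c_jZ_{t-j}$. In the LARCH case, $Y_t=\sum_{j\ge0}a^j(1-\xi_t\cdots\xi_{t-j})$, and we set $Z_t=1-\xi_t$.

Let $Y_t^{(m)}$ be the sum of the first $m$ terms. It depends only on $Z_t,\dots,Z_{t-m+1}$, it increases with $m$, and
$$0\le Y_t-Y_t^{(m)}\le\delta_m:=D\sum_{j\ge m}c_j.$$
Both models have the following properties.

- **(P1)** For fixed $J$ and small $y$, the event $Y^{(J)}_t\le y$ forces $Z_t=\dots=Z_{t-J+1}=0$.
- **(P2)** For small $y$, if $Y_t\le y$ and $Z_{t+1}=0$, then $Y_{t+1}\le y$.
- **(P3)** There is $\kappa<1$ such that $\sup_y\mathbb P(y\le Y_t\le y+\delta_m)\le C\kappa^m$.

Property (P1) is immediate. In the linear case, (P2) follows from (P1) and the eventual monotonicity of $(c_j)$. In the LARCH case, $Z_{t+1}=0$ gives $Y_{t+1}=aY_t$.

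Property (P3) concerns only the stationary distribution, so it suffices to treat the linear case. By (A) there are integers $j_0$ and $K$ such that $2\delta_{j+K}<dc_j$ for $j\ge j_0$. Condition on all the variables $Z_{t-j}$ except those with $j=j_0+iK$, $0\le i<M$, where $M=\lfloor(m-j_0)/K\rfloor$. If two choices of these $M$ variables first differ at $j$, the resulting values of $Y_t$ differ by at least $dc_j-\delta_{j+K}>\delta_m$. So at most one choice puts $Y_t$ in the given interval. Its probability is at most $(\max_z\mathbb P(Z_0=z))^M$. This proves (P3), and it shows that $V$ is continuous.

Fix $A>0$, and let $y=y_n\geq0$ satisfy $nV(y)\le A$. Then $y_n\to0$. By (P2), the last time $t\le n$ with $Y_t\le y$ is either $n$ or has $Z_{t+1}\ne0$. Put $m=\lceil\log^2n\rceil$ and
$$W_t=\mathbb 1\big(Y_t^{(m)}\le y,\ Z_{t+1}\ne0\big).$$
By (P3), $\mathbb EW_t=(1-p)V(y)+O(\kappa^m)$, and
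$$\mathbb H_n(x_F-y)=\mathbb P\Big(\sum_{t=1}^nW_t=0\Big)+O\big(V(y)+n\kappa^m\big).$$

Each $W_t$ is independent of the family $(W_u)_{|u-t|>m}$. The Chen–Stein bound of Arratia, Goldstein and Gordon [1, Theorem 1] gives
$$\Big|\mathbb P\Big(\sum_{t=1}^nW_t=0\Big)-e^{-n\mathbb EW_0}\Big|\le n(2m+1)(\mathbb EW_0)^2+2n\sum_{l=1}^m\mathbb EW_0W_l.$$
Fix $J$. For large $n$, (P1) gives $W_0W_l=0$ when $1\le l\le J$. For $J<l\le m$ we have $W_l\le\mathbb 1(Y_l^{(l-1)}\le y)$, and this indicator is independent of $W_0$. By (P3),
$$\mathbb EW_0W_l\le\mathbb EW_0\,\big(V(y)+C\kappa^{l-1}\big).$$
The Chen–Stein bound is therefore $O(m/n+\kappa^J)$. Letting $n\to\infty$ and then $J\to\infty$ proves the approximation, uniformly on $\{y:nV(y)\le A\}$.

When $nV(y)>A$, both functions being compared are at most $e^{-(1-p)A}+o(1)$, by monotonicity and the continuity of $V$. Letting $A\to\infty$ gives the first assertion.

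It follows that $\sup_x|\mathbb H_n(x)-F(x)^{(1-p)n}|\to0$. So $M_n$ has a limit law if and only if $F$ is in a domain of attraction, and the extremal index is then $1-p$. Under (A) the coefficients decay exponentially. Theorems 1 and 2 and Corollary 2 complete the proof. ∎

### 5.6 Proof of Theorem 4

*Step 1: the subsampler estimates $\mathbb H_b$.* Fix $x$, and replace each $Y_t$ by $Y_t^{(b)}$. By (P3), each indicator in $\widehat{\mathbb H}_{b,n}(x)$ changes with probability at most $Cb\kappa^b$. The modified indicators are independent when their blocks start at least $2b$ apart. In both schemes we obtain
$$\sup_x\mathbb E\big|\widehat{\mathbb H}_{b,n}(x)-\mathbb H_b(x)\big|=O\big(\sqrt{b/n}+b\kappa^b\big).$$
Since $\mathbb H_b$ is continuous, a finite grid of its quantiles and monotonicity give
$$\sup_x\big|\widehat{\mathbb H}_{b,n}(x)-\mathbb H_b(x)\big|\to0\quad\text{in probability.}\tag{14}$$

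*Step 2: the shape of $\mathbb H_n$.* This step concerns only $V$, so we use the linear representation. Let $V_a$ be the distribution function of $\sum_{j\ge0}a^jZ_j$, which is continuous by (P3). Fix $y>0$ and an integer $i\geq0$ with $a^iy<d$. For large $J$, the event $Y\le c_Jy$ forces the first $J-i$ terms of $Y$ to vanish. Therefore
$$r^JV(c_Jy)=r^i\,\mathbb P\Big(\sum_{j\ge J-i}\frac{c_j}{c_J}Z_j\le y\Big)\longrightarrow r^iV_a(a^iy)=:\Lambda(y).$$
The limit does not depend on $i$. The function $\Lambda$ is continuous, positive and non-decreasing on $(0,\infty)$, and $\Lambda(ay)=\Lambda(y)/r$.

For $\tau>0$ define the continuous distribution function
$$\mathbb K_\tau(x)=\exp\big(-(1-1/r)\tau\Lambda(-x)\big)\quad(x<0),\qquad\mathbb K_\tau(x)=1\quad(x\ge0).$$
Put $J_n=\lfloor\log_rn\rfloor$ and $\tau_n=nr^{-J_n}\in[1,r)$. We apply Theorem 3 and Pólya's theorem along subsequences on which $\tau_n$ converges. This yields
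$$\sup_x\big|\mathbb H_n(x_F+c_{J_n}x)-\mathbb K_{\tau_n}(x)\big|\to0.\tag{15}$$
Together with (14), this gives
$$\Delta(\widehat{\mathbb H}_{b,n},\mathbb H_n)=\Delta(\mathbb K_{\tau_b},\mathbb K_{\tau_n})+o_{\mathbb P}(1).\tag{16}$$

For the smooth subsampler, note that
$$\widehat{\mathbb H}_{b,n}(x)\le\widetilde{\mathbb H}_{b,n}(x)\le\widehat{\mathbb H}_{b,n}(x+\epsilon_n).$$
The family $(\mathbb K_\tau)_{1\le\tau\le r}$ is uniformly equicontinuous. So (14) and (15) give (16) for $\widetilde{\mathbb H}_{b,n}$ as well, when $\epsilon_n=o(c_{J_b})$.

*Step 3: when two shapes coincide.* By the convergence of types theorem, $\Delta(\mathbb K_\tau,\mathbb K_{\tau'})=0$ if and only if the two laws are of the same type. Both have upper end point $0$, so this means that
$$\tau\Lambda(y)=\tau'\Lambda(Ay)\quad\text{for some $A>0$ and all }y>0.\tag{17}$$
If $\alpha$ is an integer, Corollary 1 shows that $V$ is regularly varying. Then $\Lambda$ is a multiple of $y^\alpha$, so (17) always holds, and (16) gives the first assertion.

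Suppose that $\alpha$ is not an integer. By Corollary 1 and Theorems 1 and 3, $M_n$ has no limit law. In the LARCH case we rescale so that $Z_0$ takes the values $0$ and $1$. The measures with distribution functions $r^iV_a(a^iy)$ increase to $d\Lambda$. Hence the Laplace transform of $d\Lambda$ is
$$\prod_{j\ge0}L(a^js)\prod_{j<0}rL(a^js).$$
Taking logarithmic derivatives, we see that (17) implies $I_a(As)=I_a(s)$, where $I_a(s)=\sum_{j\in\mathbb Z}h(a^js)$.

The function $t\mapsto I_a(e^t)$ has period $\log(1/a)$. We compute its first Fourier coefficient by a Mellin transform, as in de Bruijn's work on Mahler's partition problem [8]. With $t_0=2\pi/\log(1/a)$, this coefficient is, up to conjugation and a positive factor,
$$\int_0^\infty h(x)x^{it_0-1}\,dx=(1-r^{-it_0})\,\Gamma(1+it_0)\,\zeta(1+it_0).$$
The formula follows by analytic continuation from $\int_0^\infty g(x)x^{z-1}dx=\Gamma(1+z)\zeta(1+z)$, valid for $\operatorname{Re}z>0$.

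Here $r^{-it_0}=e^{-2\pi i\alpha}\ne1$. The Riemann zeta function has no zero on the line $\operatorname{Re}z=1$ [6]. So the coefficient is nonzero, which forces $A^{it_0}=1$, that is, $A\in a^{\mathbb Z}$. Since $\Lambda(ay)=\Lambda(y)/r$, relation (17) holds if and only if $\tau/\tau'\in r^{\mathbb Z}$.

The function $(\tau,\tau')\mapsto\Delta(\mathbb K_\tau,\mathbb K_{\tau'})$ is continuous on the compact set $[1,r]^2$. We have shown that it vanishes exactly when $\log_r(\tau/\tau')\in\mathbb Z$. Finally, $\log_r(\tau_n/\tau_b)$ and $\log_r(n/b)$ differ by an integer. By (16), consistency is equivalent to (5). ∎
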